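# ARGUS: Polynomial-Time Subspace Clustering with Near-Optimal Outlier Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present ARGUS, an algorithm that recovers a union of linear subspaces from corrupted data. The clean data is a mixture of standard Gaussians on subspaces of $\mathbb R^n$, each of weight at least $w$. The subspaces may have any dimensions, angles and intersections. For every fixed $\gamma>0$, ARGUS tolerates an arbitrary corruption of order $w^{1+\gamma}$ in total variation and finds every subspace to accuracy $\delta$ in time polynomial in $n$, $1/w$ and $\log(1/\delta)$. No estimator tolerates a corruption of $w/2$, so the exponent of $w$ is optimal up to $\gamma$. Earlier robust algorithms had no polynomial bound in the number of subspaces. The same guarantee follows for corrupted mixtures of linear regressions.

## 1. Introduction

The union-of-subspaces hypothesis says that a high-dimensional dataset splits into groups, each lying on its own linear subspace. It underlies methods for motion segmentation, face clustering and hybrid system identification. Two features of data make the subspaces hard to find. They can intersect in almost all of their dimensions, in which case the neighbours of a point say little about its group. And some of the data may belong to no subspace at all.

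With $k$ groups of equal size, a corruption of order $1/k$ can erase a group. It is natural to ask how close to this limit an algorithm can operate in time polynomial in both $k$ and the ambient dimension, when nothing is assumed about the position of the subspaces.

**This Paper.** We propose ARGUS, an *Algorithm for Robust Gaussian Unions of Subspaces*. It reweights the data near a reference subspace and compares the resulting measure with the standard Gaussian on that subspace. Moments of the discrepancy reveal how to improve the reference. The algorithm has three main features.

1. **Efficiency:** Its time and sample complexity are polynomial in the dimension and in the inverse of the smallest weight, and polylogarithmic in the accuracy.
2. **Robustness:** For equal weights it tolerates a corruption of order $k^{-1-\gamma}$, for any fixed $\gamma>0$. This rate does not depend on the dimension.
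3. **Generality:** Theorem 1 has no condition on affinities or dimensions. Subspaces may be nested, and one may be the whole space.

**Related Work.** Generalized PCA [20] handles arbitrary arrangements in time $n^{O(k)}$. Sparse subspace clustering [8] is fast. Its analysis by Soltanolkotabi and Candès [19] assumes small affinities between subspaces and uniformly random outliers. Hardt and Moitra [10] recover one $d$-dimensional subspace when it carries more than a $d/n$ fraction of the data. List-decodable subspace recovery [2, 18] allows arbitrary outliers, in time $n^{\mathrm{poly}(1/w)}$.

The closest robust result is by Anderson, Bafna, Buhai, Kothari and Steurer [1]. They cluster Gaussians on subspaces of arbitrary dimensions, in the presence of outliers, in time $n^{O(1)}f(1/w)$. They allow general covariances, but give no polynomial bound on $f$.

For uncorrupted mixtures of hyperplanes, Chen, Li and Song [4] obtained time subexponential in $k$, and Diakonikolas and Kane [6] obtained quasi-polynomial time. Polynomial-time density estimation for mixtures of linear regressions is known at constant noise level [7], and is taken further in the recent preprint [21].

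We use several ideas from this literature. Compressing moment tensors one degree at a time is due to Li and Liu [17] and was developed in [7]. Fourier-weighted moments come from [4], and descent by tested random moves from [16, 4]. Our rounding step is related to the randomised rounding of Barak, Kelner and Steurer [3]. Lemmas 7 and 8 are versions of known results on sum-of-squares hypercontractivity [13] and robust mean estimation [5, 11, 14]. We include their proofs.

## 2. Algorithm

The main task of ARGUS is to find one vector that is almost normal to one of the subspaces. It then splits the data according to the corresponding hyperplane and recurses.

### 2.1. Local decoding

Let $\Pi$ be the projection onto a reference subspace, and let $\Pi^\perp=I-\Pi$. We weight each sample $x$ by a Gaussian function of $\Pi^\perp x$. From the weighted data we estimate the moments of two positive measures.

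1. The *primal measure* is the weighted law of a linear image of $x$. It records the variance that a component has outside the reference.
2. The *dual measure* has the moments of $\Pi(g+\mathbf i x)$, where $g$ is an independent standard Gaussian. It records the variance that a component lacks inside the reference.

From these moments we build a short list of polynomials whose span nearly contains the moments of a single component. A randomised rounding step then estimates the mean or covariance of that component.

### 2.2. Scoring and descent

The *score* of $\Pi$ is a low quantile of $\|\Pi^\perp x\|^2+\frac12\operatorname{rank}\Pi$. Starting from $\Pi=I$, we use local decoding to propose dropping directions, adding directions, or rotating $\Pi$. A proposal is accepted if it lowers the score by at least one. The descent ends within Frobenius distance $O(\sqrt{\log(1/w)})$ of a true projection.

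### 2.3. Zooming and splitting

The characteristic function of the data is large near the normal space of each component. We take a vector near such a normal space, double it, and correct it by local decoding. Each round halves the angular error. The resulting vector is used to split the data.

## 3. Comparison with other moment methods

**Time complexity.** For equal weights, the dependence on $k$ compares as follows. Accuracy and separation parameters are suppressed.

| Method | Subspaces | Arbitrary outliers | Time |
|---|---|---|---|
| [4] | hyperplanes | not treated | $\mathrm{poly}(n)\exp(\tilde O(k^{0.6}))$ |
| [6] | hyperplanes | not treated | $\mathrm{poly}(n)\,k^{\mathrm{polylog}\,k}$ |
| [2, 18] | arbitrary | yes | $n^{\mathrm{poly}(k)}$ |
| [1] | arbitrary | yes | $\mathrm{poly}(n)f(k)$ |
| ARGUS | arbitrary | fraction $ck^{-1-\gamma}$ | $\mathrm{poly}(n,k)$ |

**The cost of high degree.** Our estimate of a moment of degree $t$ from $\varepsilon$-corrupted data has error about $\varepsilon e^{O(t)}$, while one component contributes about $w$. Taking $t$ to be a large multiple of $\log(1/w)$ would therefore restrict $\varepsilon$ to a large power of $w$.

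We instead take $t$ to be a *small* multiple of $\log(1/w)$. Such moments need not determine the mixture. They do suffice to guess a component with inverse-polynomial probability, and guesses can be checked with quantiles and bounded statistics. Lowering the degree thus costs time but preserves robustness.

## 4. Theoretical Guarantee

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. Running times count real arithmetic operations. Elementary functions, Gaussian sampling and symmetric eigendecomposition are treated as exact.

**Setup.** Let $S_1,\dots,S_k\subseteq\mathbb R^n$ be linear subspaces, with orthogonal projections $P_j$, and put $Q_j=I-P_j$. Let
$$\mu=\sum_{j=1}^k w_j\,\mathcal N(0,P_j),\qquad w_j\ge w,\qquad \sum_jw_j=1 .$$
We observe independent samples from an arbitrary distribution $\mu'$ with $\mathrm{TV}(\mu,\mu')\le\varepsilon$. Thus the corruption can both insert and delete mass. The algorithm knows $w$, but not $k$ or the dimensions.

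**Theorem 1 (Theoretical guarantee).** *For every $\gamma\in(0,1]$ there are $c,C>0$ with the following property. Suppose $\varepsilon\le cw^{1+\gamma}$ and $0<\delta<1/10$. Using at most $(nw^{-1}\log(1/\delta))^C$ samples and operations, ARGUS returns a list of subspaces and a classifier. With probability at least $0.9$, there is a map $j\mapsto V(j)$ from $\{1,\dots,k\}$ onto the list such that, for every $j$:*

1. *$\|P_{V(j)}-P_j\|\le\delta$, where $P_V$ denotes the projection onto $V$;*
2. *the classifier sends a fresh sample of $\mathcal N(0,P_j)$ to $V(j)$ with probability at least $1-\delta$.*

If $2\delta<\min_{j\ne l}\|P_j-P_l\|$, this map is a bijection.

**Proposition 2.** *For $w=1/k$, $n\ge2$ and $\varepsilon=w/2$, no estimator has this guarantee, whatever its sample size.*

*Proof.* Take two orthogonal lines, and $k-1$ further lines close to their bisector. Consider the two uniform mixtures that use these further lines and one of the first two. Their average is within $w/2$ of both. No list is valid for both. ∎

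The proof of Theorem 1 is in Appendix B. Its main ingredients are the following.

1. Corrupted moments of low degree suffice to guess the parameters of a Gaussian dominated by a positive measure (Proposition 12).
2. After reweighting, the primal and dual measures have such moments (Proposition 15).
3. The score can be lowered until the reference is close to a true subspace (Proposition 17).
4. From such a reference, a normal vector can be found to any accuracy (Proposition 18).

## 5. Applications

**Corollary 3 (Semi-random model).** *Theorem 1 also holds when the clean points are uniform on the unit spheres of subspaces of a known common dimension $d$.*

*Proof.* Multiply each sample by an independent $\chi_d$ variable. This produces the Gaussian model and does not increase total variation. ∎

**Corollary 4 (Robust mixed regression).** *Let $x\sim\mathcal N(0,I_n)$, and let $y=\langle\beta_j,x\rangle$ with probability $w_j\ge w$, where $\|\beta_j\|\le1$ and the label is independent of $x$. For each $\gamma\in(0,1]$ there is $c>0$ such that the following holds. From any distribution within total variation $cw^{1+\gamma}$ of the law of $(x,y)$, all the $\beta_j$ can be recovered to accuracy $\delta$, with probability $0.9$, in time $\mathrm{poly}(n,1/w,\log(1/\delta))$.*

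*Proof.* In component $j$, the vector $(x,\tau y)$ is Gaussian on the hyperplane normal to $(\tau\beta_j,-1)$. Its nonzero covariance eigenvalues equal $1$, except for one equal to $1+\tau^2\|\beta_j\|^2$. It is therefore within total variation $\tau^2$ of the standard Gaussian on that hyperplane. Take $\tau^2=cw^{1+\gamma}$, with $c$ half the constant of Theorem 1. Apply the theorem with accuracy a small multiple of $\tau\delta$, and read off $\beta_j$ from the normal. ∎

## 6. Conclusion

Gaussian unions of subspaces in arbitrary position can be learned in polynomial time at nearly the largest possible corruption rate. The exponent $C$ is very large, so the result concerns complexity and does not yet give a practical method. The proof needs isotropy within each subspace, and it does not treat additive noise. Whether polynomial time is possible at $\varepsilon=cw$, without the factor $w^\gamma$, remains open.

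## Appendix A. Explicit computations with polynomials

Throughout, $g$ and $g'$ are independent standard Gaussian vectors. Let $\mathcal H_i$ be the space of real homogeneous polynomials of degree $i$ in $u\in\mathbb R^n$, with inner product $\langle p,p'\rangle=\sum_\alpha\alpha!\,p_\alpha p'_\alpha$. We use the following standard facts [12].

- **(P1)** Multiplication by $u_a$ is adjoint to $\partial_a$. Also $\langle p,p'\rangle=\mathbb E\,p(G)\overline{p'(G)}$ for $G=(g+\mathbf ig')/\sqrt2$.
- **(P2)** The product map $\mathcal H_i\otimes\mathcal H_{i'}\to\mathcal H_{i+i'}$ has norm at most $\binom{i+i'}{i}^{1/2}\le2^{(i+i')/2}$.
- **(P3)** A polynomial $f$ of degree $i$ in a Gaussian vector satisfies $\|f\|_{L^m}\le(m-1)^{i/2}\|f\|_{L^2}$ for $m\ge2$.

For a vector $b$ and a symmetric matrix $K$, write $b(u)=\langle b,u\rangle$ and $K(u)=u^\top Ku$. Put
$$\psi=\exp\big(b(u)+\tfrac12K(u)\big)=\sum_i\psi_i,\qquad\psi_i\in\mathcal H_i .$$
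If $z$ is a real or complex Gaussian vector with mean $b$ and $\mathbb E(z-b)(z-b)^\top=K$, then $\mathbb E\,p(z)=\langle p,\psi_i\rangle$ for $p\in\mathcal H_i$. Euler's identity gives
$$i\,\psi_i=b(u)\psi_{i-1}+K(u)\psi_{i-2}.\tag{1}$$

**Lemma 5.** *Let $A\ge1$, $\|b\|^2,\|K\|^2\le At$, $\|K\|_{\rm op}\le1$ and $1\le i\le t$. Put $\rho_i=3\sqrt{At/i}$. For $p\in\mathcal H_{i-1}$ and $p'\in\mathcal H_{i-2}$,*
$$\|b(u)p+K(u)p'\|\le i\rho_i\max(\|p\|,\|p'\|).$$
*Moreover $\|\psi_i\|\le\rho_1\cdots\rho_t\le(5\sqrt A)^t$.*

*Proof.* By (P2), $\|b(u)p\|\le\sqrt i\,\|b\|\|p\|$. By (P1) and the product rule,
$$\|K(u)p'\|^2=2\|K\|^2\|p'\|^2+4\|K\nabla p'\|^2+\|K(\partial)p'\|^2 .$$
Let $a_i$ be the norm of multiplication by $K(u)$ from $\mathcal H_{i-2}$ to $\mathcal H_i$, with $a_0=a_1=0$. Then $a_i^2\le2\|K\|^2+4(i-2)+a_{i-2}^2$, so $a_i^2\le i\|K\|^2+i^2$. This proves the first claim. The second follows from (1) and $t!\ge(t/e)^t$. ∎

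**Lemma 6.** *Let $b=0$ and $\|K\|_{\rm op}\le1$.*

1. *If $t$ is even and $\|K\|\ge\eta\sqrt t$, then $\|\psi_t\|^2\ge\eta^t$.*
2. *Let $z=Tg$ for a complex matrix $T$ with $\|T\|_{\rm op}^2\le2$ and $TT^\top=K$. For $0<\vartheta\le1/2$ and $p\in\mathcal H_i$,*
$$\mathbb E|p(z)|^2\le3^i\vartheta^{-i/2}e^{\vartheta\|K\|^2}\|p\|^2 .$$

*Proof.* Diagonalising $K$ gives
$$\sum_m\vartheta^m\|\psi_{2m}\|^2=\det(I-\vartheta K^2)^{-1/2}=\exp\sum_{m\ge1}\frac{\vartheta^m\operatorname{tr}K^{2m}}{2m}.$$
The coefficients of this series dominate those of $e^{\vartheta\|K\|^2/2}$, which proves (1).

Its value is at most $e^{\vartheta\|K\|^2}$. Hence $\|\psi_m\|^2\le\vartheta^{-i/2}e^{\vartheta\|K\|^2}$ for $m\le i$. The Hermite expansion of $g\mapsto p(Tg)$ gives
$$\mathbb E|p(z)|^2\le\sum_m\frac{2^m}{m!}\|\mathbb E\nabla^mp(z)\|^2\le\sum_m2^m\binom im\|p\|^2\|\psi_{i-m}\|^2,$$
which proves (2). ∎

## Appendix B. Proof of the theoretical guarantee

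We develop the tools first and combine them in Section B.6. Until then, put
$$s=\log(1/w),\qquad\varepsilon=we^{-\gamma s},\qquad q=2\lceil2/\gamma\rceil,\qquad c_0=2^{-10}.$$
We assume that $s$ exceeds a constant depending on $\gamma$. This loses nothing, since we can replace $w$ by $\min(w,w_0)$ and require $c\le w_0^2$. Note that $k\le e^s$ and $\varepsilon^{1-1/q}\le we^{-\gamma s/2}$.

*Polynomial* means $(n/w)^{O(1)}$. Polynomials in $u$ are stored as arithmetic circuits of polynomial size. The failure probability of each estimate below can be reduced to any $\beta$ at a cost polynomial in $1/\beta$, and we take union bounds without further comment.

A procedure **guesses** an object with a given property if it runs in polynomial time and its output has that property with inverse-polynomial probability. A constant number of guesses can be composed. An integer in a polynomial range can be guessed by choosing it at random. A procedure whose hypotheses fail is stopped at its time bound.

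We use one tail bound [15]. For $H\succeq0$, with probability at least $1-e^{-2s}$,
$$g^\top Hg\ge\operatorname{tr}H-2\sqrt{2s}\,\|H\|.\tag{2}$$
In particular, if $\|M\|_{\rm op}\le1$, then with the same probability
$$\|Mg\|^2\ge\tfrac12\|M\|^2-4s.\tag{3}$$

### B.1. Robust estimation

For polynomials in $a\in\mathbb R^N$, write $f\le_{\rm sos}f'$ if $f'-f$ is a sum of squares.

**Lemma 7.** *Let $f_a$ be a real polynomial of degree at most $L$ in a Gaussian vector, depending linearly on $a$, with $\mathbb Ef_a^2\le\sigma^2\|a\|^2$. For even $m$,*
$$\mathbb Ef_a^m\le_{\rm sos}\big((L+1)m^{L/2}\sigma\big)^m\|a\|^m .$$

*Proof.* Expand in Hermite tensors, $f_a=\sum_{i\le L}\langle T_i,H_i(g)\rangle/\sqrt{i!}$, so that $\sum_i\|T_i\|^2=\mathbb Ef_a^2$. By the diagram formula [12], $\mathbb Ef_a^m$ is a sum over degrees $i_1,\dots,i_m$ and over pairings of indices with no pair inside one tensor. Each term is a complete contraction of $T_{i_1},\dots,T_{i_m}$, divided by $\prod_h\sqrt{i_h!}$. The number of pairings is at most
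$$\sqrt{(\textstyle\sum_hi_h)!}\le m^{mL/2}\prod_h\sqrt{i_h!}.$$

Write a contraction as $\langle X,Y\rangle$, where $X$ and $Y$ each contract $m/2$ of the tensors. The Cauchy–Schwarz inequality has a sum-of-squares proof, by Lagrange's identity. Applying it repeatedly gives $\|X\|^2,\|Y\|^2\le_{\rm sos}\sigma^m\|a\|^m$. Finally, $\langle X,Y\rangle\le_{\rm sos}\frac12(\|X\|^2+\|Y\|^2)$. ∎

**Lemma 8.** *Let $X\in\mathbb R^N$ be random, with $N$ polynomial. Suppose that $\mathbb E\langle a,X\rangle^q\le_{\rm sos}\sigma^q\|a\|^q$ for a known $\sigma$, and that $\mathbb E\|X/\sigma\|^{2q}$ is polynomially bounded. From any law within total variation $\varepsilon$ of that of $X$, one can estimate $\mathbb EX$ to error $O(\sigma\varepsilon^{1-1/q})$ in polynomial time.*

*Proof.* Take $\sigma=1$ and draw a polynomial number $m$ of samples $X_i$. Couple them with clean samples $X_i^\circ$. With high probability:

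- at most $2\varepsilon m$ indices are *bad*, meaning that $X_i\ne X_i^\circ$;
- the clean empirical mean is within $\varepsilon$ of $\mathbb EX$;
- the clean empirical $q$-th moment tensor is within Frobenius distance $1$ of its expectation.

The last property gives $\frac1m\sum_i\langle a,X_i^\circ\rangle^q\le_{\rm sos}2\|a\|^q$. Points with $\|X_i\|^q>2m$ are therefore bad. Give them weight $\omega_i=0$, and give all other points weight $1$.

Consider linear functionals $\tilde{\mathbb E}$ on forms of degree $q$ that are nonnegative on squares and satisfy $\tilde{\mathbb E}\|a\|^q=1$. Put $\tau_i=\tilde{\mathbb E}\langle a,X_i\rangle^q\ge0$. A semidefinite program either finds such a functional with $\sum_i\omega_i\tau_i>4m$, or certifies that this sum is always at most $8m$.

In the first case, multiply each $\omega_i$ by $1-\tau_i/\max_{h:\omega_h>0}\tau_h$ and repeat. Good indices contribute at most $2m$ to the sum, so they lose less weight than bad ones. Each round sets a new weight to zero, so there are at most $m$ rounds.

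At the end, output $\frac1m\sum_i\omega_iX_i$. It differs from the clean empirical mean by bad mass at most $2\varepsilon$ and missing clean mass at most $4\varepsilon$. Both parts have $q$-th moment at most $8$ in every unit direction. Hölder's inequality finishes the proof. ∎

### B.2. Decoding a dominated Gaussian

**Definition 9.** Fix $A\ge1$ and an even $t$ with $2\le t\le s$. A finite positive measure $\nu$ on $\mathbb R^n$ is *accessible* if the following hold for every $i\le2t$.

1. $|\int p\,d\nu|\le e^{At}\|p\|$ for all $p\in\mathcal H_i$.
2. Given a linear map $T:\mathbb R^N\to\mathcal H_i$ of norm at most $1$, the linear form $a\mapsto\int Ta\,d\nu$ can be estimated in polynomial time to Euclidean error $e^{At}we^{-\gamma s/2}$.

It *dominates* $(b,K)$ if $\|b\|^2,\|K\|^2\le At$, $\|K\|_{\rm op}\le1$, and
$$\int p^2\,d\nu\ge we^{-At}\langle p,\psi_i\rangle^2\qquad(p\in\mathcal H_i,\ i\le t).$$

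In this section, the constants in $O(t)$ depend only on $A$.

**Lemma 10 (Spanning lists).** *Let $\nu$ be accessible and dominate $(b,K)$. In polynomial time one can compute lists $\mathcal L_i\subset\mathcal H_i$ for $i\le t$, each containing at most $e^{3s}$ polynomials of norm at most $1$, such that*
$$\Big\|\psi_i-\sum_{p\in\mathcal L_i}c_pp\Big\|\le e^{O(t)-\gamma s/4}$$
*for some coefficients with $\|c\|\le(5\sqrt A)^t$.*

*Proof.* Start with $\mathcal L_{-1}=\emptyset$ and $\mathcal L_0=\{1\}$. Let $\eta_i$ be the largest approximation error up to degree $i$.

**Step 1: extension.** Let $\Phi$ be the linear map into $\mathcal H_i$ whose columns are $u_ap$ for $p\in\mathcal L_{i-1}$ and $u_au_{a'}p'$ for $p'\in\mathcal L_{i-2}$. By (1) and Lemma 5, there is $c$ with $\|c\|\le e^{O(t)}$ and $\|\psi_i-\Phi c\|\le\rho_i\eta_{i-1}$.

Put $G=\Phi^*\Phi$ and $\tau=e^{-s}$. By (P1) and (P3), Monte Carlo integration gives $\hat G$ with $G+\tau I\preceq\hat G\preceq G+3\tau I$. The map $T=\Phi\hat G^{-1/2}$ has norm at most $1$, and
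$$(I-TT^*)\Phi c=T\hat G^{-1/2}(\hat G-G)c .$$
With $y=T^*\psi_i$, it follows that
$$\|\psi_i-Ty\|\le\rho_i\eta_{i-1}+3\sqrt\tau\,\|c\| .$$

**Step 2: compression.** Let $M$ be the matrix of the quadratic form $a\mapsto\int(Ta)^2d\nu$. By (P2) and accessibility, $\|M\|\le2^te^{At}$, and we can compute a symmetric $\hat M$ with
$$\|\hat M-M\|\le\theta:=2^te^{At}we^{-\gamma s/2}.$$
Take orthonormal eigenvectors of $\hat M$ with eigenvalue above $2\theta$, and let $\mathcal L_i$ consist of their images under $T$. On their span we have $M\succeq\theta I$. Their number is therefore at most $\|M\|^2/\theta^2\le e^{3s}$.

Let $y_\perp$ be the part of $y$ orthogonal to this span. Domination gives $M\succeq we^{-At}yy^\top$, so
$$we^{-At}\|y_\perp\|^4\le y_\perp^\top My_\perp\le3\theta\|y_\perp\|^2 .$$
Thus $\|y_\perp\|\le e^{O(t)-\gamma s/4}$. Use the coordinates of $y-y_\perp$ as the new coefficients. Their norm is at most $\|\psi_i\|$.

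We have shown $\eta_i\le\rho_i\eta_{i-1}+e^{O(t)-\gamma s/4}$, and Lemma 5 bounds the product of the $\rho_i$. Each degree adds polynomially many gates to a single circuit that evaluates all the lists. ∎

**Lemma 11 (Rounding).** *Put $\Lambda=4e^{2A+1}$. Let $x$ be unknown, with $\|x\|^2\le At$. Suppose that either*

- *$x$ is a vector and $\chi=e^{x(u)}$, or*
- *$x$ is a symmetric matrix with $\|x\|_{\rm op}\le1/(16\Lambda)$ and $\chi=e^{x(u)/2}$.*

*Given $p\in\mathcal H_t$ with $\|p\|\le1$ and $|\langle p,\chi_t\rangle|\ge e^{-At}$, one can guess $x'$ such that*
$$\|x-x'\|^2\le\|x\|^2-t/(128\Lambda^2).$$

*Proof.* For $y\in\mathbb R^n$, put $f_y=p(y+g+\mathbf i\sqrt2g')$ and $U(y)=\mathbb E|f_y|^2$.

**Step 1: pointwise bounds.** Reweight the law of $(g,g')$ by $|f_y|^2/U(y)$. By Gaussian integration by parts, $\nabla U/U$ is the reweighted mean of $g$, and $H_y=\nabla^2U/U$ is the reweighted mean of $gg^\top-I$.

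By the logarithmic Sobolev inequality [9], the reweighted law has relative entropy at most $2\mathbb E|\nabla f_y|^2/\mathbb E|f_y|^2$. This is at most $2t$, because $f_y$ has degree $t$. The variational formula for entropy now gives $\|\nabla U/U\|\le2\sqrt t$. Applied to $\frac14(g^\top Zg-\operatorname{tr}Z)$, it also gives
$$\langle Z,H_y\rangle\le8t+\tfrac12\|Z\|^2\qquad\text{for symmetric $Z$ with }\|Z\|_{\rm op}\le1.$$

In the vector case, put $Z_y=\nabla U/U$. In the matrix case, let $Z_y$ be $H_y$ with its eigenvalues clipped to $[-1,1]$. Then $\langle Z_y,H_y\rangle=\|Z_y\|^2+\|H_y-Z_y\|_*$, so $\|H_y-Z_y\|_*\le8t$. In both cases $\|Z_y\|\le4\sqrt t$.

**Step 2: growth.** For $0\le\theta\le\Lambda$, let $\mathcal N_\theta$ be $\mathcal N(\theta x,I)$ in the vector case and $\mathcal N(0,I+\theta x)$ in the matrix case. Put $h(\theta)=\int U\,d\mathcal N_\theta$. By (P1), $h(0)\le4^t$. By Jensen's inequality,
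$$h(\Lambda)\ge\Lambda^t\langle p,\chi_t\rangle^2\ge(4e)^t.$$
Hence $h'(\theta)\ge(t/\Lambda)h(\theta)$ for some $\theta$.

The derivative equals $\int\langle x,\nabla U\rangle\,d\mathcal N_\theta$ in the vector case and $\frac12\int\langle x,\nabla^2U\rangle\,d\mathcal N_\theta$ in the matrix case. In the latter, $\langle x,H_y-Z_y\rangle\le t/(2\Lambda)$. So in both cases, $\langle x,Z_y\rangle$ has mean at least $t/\Lambda$ under the probability measure $U\mathcal N_\theta/h(\theta)$. It never exceeds $4\sqrt A\,t$. Therefore the event
$$E=\{y:\langle x,Z_y\rangle\ge t/(2\Lambda)\}$$
has probability at least $1/(8\Lambda\sqrt A)$ under that measure.

**Step 3: change of measure.** By (P3), $\int U^2d\mathcal N_\theta\le9^th(\theta)^2$. A Gaussian integral gives $\int(d\mathcal N_\theta/d\mathcal N_0)^2d\mathcal N_0\le e^{\Lambda^2At}$. Two applications of Cauchy–Schwarz give $\mathcal N_0(E)\ge e^{-O(t)}$.

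Draw $y$ from $\mathcal N_0$ and put $x'=Z_y/(32\Lambda)$. On $E$, we have $\|x-x'\|^2\le\|x\|^2-t/(64\Lambda^2)$. By (P3), Monte Carlo integration estimates $U$, $\nabla U$ and $\nabla^2U$ to any inverse-polynomial multiple of $U(y)$. Clipping is $1$-Lipschitz, so this approximation loses at most half of the gain. ∎

**Proposition 12 (Decoding).** *For every $A\ge1$ there is $A_1\ge1$ with the following property. Let $\alpha,\eta\in(0,1)$ be constants with*
$$\alpha\,(A_1+\log(1/\eta))\le\gamma/12,\tag{4}$$
*and let $t=2\lceil\alpha s\rceil$. Suppose that $\nu$ is accessible and dominates $(b,K)$.*

1. *One can guess $b$ to error $\eta\sqrt t$.*
2. *There is $\kappa=\kappa(A,\alpha,\eta)>0$ such that, if $b=0$ and $\|K\|_{\rm op}\le\kappa$, one can guess $K$ to error $\eta\sqrt t$.*

*Proof.* We improve an estimate $\hat b$ or $\hat K$, starting from zero. Let $x$ be the residual, and define $\chi$ as in Lemma 11. Suppose that $\eta\sqrt t<\|x\|\le\sqrt{At}$. Then $\|\chi_t\|\ge\eta^t$. For vectors this follows from $\|\chi_t\|=\|x\|^t/\sqrt{t!}$, and for matrices from Lemma 6.

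In the matrix case, put $\omega=e^{-\hat K(u)/2}$, so that $\chi=\psi\omega$. In the vector case, put $\omega=e^{-\hat b(u)}$. Since $K(\mathbf iu)=-K(u)$,
$$\chi((1+\mathbf i)u)=\psi(u)\,\psi(\mathbf iu)\,\omega((1+\mathbf i)u).$$
In both cases, $\chi_t$ is a combination of at most $(t+1)^2$ products $\psi_i\psi_{i'}\omega_{t-i-i'}$, with coefficients of modulus at most $1$.

Substitute the approximations from Lemma 10. By (P2) and Lemma 5, the error is $e^{O(t)-\gamma s/4}$. Since $t\le3\alpha s$, condition (4) makes this at most $\eta^t/2$ for a suitable $A_1$.

The approximation is a combination of polynomially many known products $pp'\omega_{t-i-i'}$. After normalising these products, the coefficients have $\ell^1$ norm at most $e^{3s+O(t)}$. Taking the inner product with $\chi_t$ shows that one normalised product $\bar p$ satisfies
$$|\langle\bar p,\chi_t\rangle|\ge\tfrac12\eta^{2t}e^{-3s-O(t)}\ge e^{-A't},$$
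where $A'=A'(A,\alpha,\eta)\ge A$. Guess $\bar p$, apply Lemma 11 with the constant $A'$, and add its output to the estimate.

In the matrix case, take $\kappa=1/(32\Lambda)$, where $\Lambda=4e^{2A'+1}$. After each update, clip the eigenvalues of $\hat K$ to $[-\kappa,\kappa]$. This does not increase the error, and it keeps $\|x\|_{\rm op}\le1/(16\Lambda)$.

Each successful update lowers $\|x\|^2$ by a constant multiple of $t$. A constant number of updates therefore suffices, and we guess when to stop. ∎

The size of the lists affects $A'$, and through it the running time. It does not enter (4). This is why the degree can be small.

### B.3. Local measures

Fix an orthogonal projection $\Pi$. For each component $l$, define
$$K_l=\Pi Q_l\Pi,\qquad K_l'=\Pi^\perp P_l\Pi^\perp,\qquad D_l=\Pi^\perp P_l\Pi,$$
$$R_l=\operatorname{tr}K_l',\qquad F_l^2=\|K_l\|^2+\|K_l'\|^2 .$$

**Definition 13.** Component $j$ is *exposed at scale $F$* if $F_j\le F$ and, for every $l$,
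$$e_l:=R_l-R_j+F^2\ge c_0F_l^2 .$$

This property persists when $F$ increases. Suppose that it holds. Choose a degree $t$ such that $\lambda=t/F^2$ satisfies $2q\lambda\le c_0$. Guess $\lfloor R_j\rfloor$ and put
$$W(x)=\exp\big(-\tfrac\lambda2(\|\Pi^\perp x\|^2-\lfloor R_j\rfloor)\big).$$
For $1\le m\le2q$, we have $W^m\mu=\sum_l\pi_l^{(m)}\mathcal N(0,\Sigma_l^{(m)})$, where
$$\pi_l^{(m)}=w_le^{m\lambda\lfloor R_j\rfloor/2}\det(I+m\lambda K_l')^{-1/2},\qquad\Sigma_l^{(m)}=P_l(I+m\lambda P_l\Pi^\perp P_l)^{-1}.$$
We omit the superscript when $m=1$. The inequalities $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$ give
$$\pi_j\ge w/2,\qquad\pi_l^{(m)}\le w_l\exp(mt/2-m\lambda e_l/4).\tag{5}$$
We also have
$$0\preceq P_l-\Sigma_l^{(m)}\preceq m\lambda P_l,\qquad\|P_l-\Sigma_l^{(m)}\|\le m\lambda F_l.\tag{6}$$

**Lemma 14.** *Let $f_a(x,g)$ be a given complex polynomial of degree at most $2t$, linear in $a\in\mathbb R^N$. Suppose that for every $l$, and for $x\sim\mathcal N(0,\Sigma_l^{(m)})$ with $m\in\{q,2q\}$,*
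$$\mathbb E|f_a|^2\le\sigma^2e^{\lambda e_l/2}\|a\|^2 .$$
*Then for every $\xi$, the linear form*
$$a\mapsto\mathbb E_{x\sim\mu,\,g}\operatorname{Re}\big[W(x)e^{-\mathbf i\langle\xi,x\rangle}f_a(x,g)\big]$$
*has norm at most $e^{O(t)}\sigma$. It can be estimated from $\mu'$ to error $e^{O(t)}\sigma we^{-\gamma s/2}$. The constants depend only on $\gamma$.*

*Proof.* Write the real part as $\langle a,X\rangle$. For $m\in\{q,2q\}$,
$$\langle a,X\rangle^m\le_{\rm sos}W^m|f_a|^m\le_{\rm sos}2^{m/2}W^m\big((\operatorname{Re}f_a)^m+(\operatorname{Im}f_a)^m\big).$$
The second step holds because nonnegative binary forms are sums of squares. Apply Lemma 7 to each component of $W^m\mu$. The resulting factor $e^{m\lambda e_l/4}$ is cancelled by (5). Thus $\mathbb E\langle a,X\rangle^m\le_{\rm sos}(e^{O(t)}\sigma)^m\|a\|^m$. This bounds the norm of the linear form, and Lemma 8 gives the estimate. ∎

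**Proposition 15 (Local estimates).**

1. *There is $C_1=C_1(\gamma)$ with the following property. If $j$ is exposed at a known scale $F$ with $F^2\ge C_1s$, one can guess $K_j$ to error $F/400$. Given $0\preceq B\preceq\Pi$ with $\|B\|\le2F$, one can also guess $K_j'$ and $D_jB^{1/2}$ to that error.*
2. *Let $A\ge1$ be any constant, and let $j$ be exposed at scale $\sqrt{As}$. Given $\xi$ with $\|P_j\xi\|^2\le As$, one can guess $P_j\xi$ to error $\frac12\sqrt{\gamma s}$. To the same error, one can guess any fixed $v\in S_j^\perp\cap\operatorname{ran}\Pi$ with $\|v\|^2\le As$.*

*Proof.* **The two measures.** Put $T=\Pi^\perp+B^{1/2}$, and define
$$\nu^{\rm pr}=\sum_l\pi_l\,\mathcal N\big(0,\sqrt\lambda\,T\Sigma_lT\big),$$
$$\nu^{\rm du}_\zeta=\sum_l\pi_le^{-\zeta^\top\Sigma_l\zeta/2}\,\mathcal N\big(\lambda^{1/4}\Pi\Sigma_l\zeta,\ \sqrt\lambda\,\Pi(I-\Sigma_l)\Pi\big).$$
Both are positive measures, because $0\preceq\Sigma_l\preceq I$. Comparing moment generating functions gives
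$$\int p\,d\nu^{\rm pr}=\mathbb E\big[W\,p(\lambda^{1/4}Tx)\big],\qquad\int p\,d\nu_\zeta^{\rm du}=\mathbb E\big[We^{-\mathbf i\langle\zeta,x\rangle}p(\lambda^{1/4}\Pi(g+\mathbf ix))\big].$$

Let $z$ be either argument of $p$, with $x\sim\mathcal N(0,\Sigma_l^{(m)})$. We have $\|TP_lT\|=\|P_lT^2P_l\|\le F_l+2F$. By (6), we also have $\|\Pi(I-\Sigma_l^{(m)})\Pi\|\le2F_l$. Hence
$$\|\mathbb Ezz^\top\|^2\le8\lambda(F_l^2+F^2)\le8\lambda e_l/c_0+8t .$$
Lemma 6 with $\vartheta=c_0/16$ verifies the hypothesis of Lemma 14, with $\sigma=e^{O(t)}$. So both measures are accessible, with a constant $A_0\ge9$ that depends only on $\gamma$. We always apply Proposition 12 with this constant.

**Part 1.** Take $\eta=1/800$ and choose $\alpha$ satisfying (4). By (5) and Jensen's inequality, $\nu_0^{\rm du}$ and $\nu^{\rm pr}$ dominate the parameters of their $j$-th components. These components are centred. Their covariances have Frobenius norm at most $3\sqrt t$ and operator norm at most $\sqrt\lambda$.

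For large $C_1$ we have $\sqrt\lambda\le\kappa$, $2q\lambda\le c_0$ and $\lambda\le1/800$. Proposition 12 then guesses $\Pi(I-\Sigma_j)\Pi$ and $T\Sigma_jT$ to error $F/800$. By (6), replacing $\Sigma_j$ with $P_j$ costs at most another $F/800$. Finally, $K_j'$ and $D_jB^{1/2}$ are blocks of $TP_jT$.

**Part 2.** Take $B=0$ and $F^2=As$. The measure $\nu^{\rm du}_{\sqrt\lambda\xi}$ has a component of weight at least $\frac w2e^{-t/2}$ and mean $\lambda^{3/4}\Pi\Sigma_j\xi$. So it dominates a pair with this mean.

If $bb^\top\preceq tK$, then Cauchy–Schwarz gives
$$\big(\mathbb E_{\mathcal N(b,K)}p\big)^2\le e^t\,\mathbb E_{\mathcal N(0,K)}p^2.$$
Since $\Sigma_j\xi\xi^\top\Sigma_j\preceq As\,\Sigma_j$, the measure $\nu^{\rm pr}$ dominates a pair with mean $\lambda^{3/4}\Pi^\perp\Sigma_j\xi$. Since $vv^\top\preceq As\,\Pi(I-\Sigma_j)\Pi$, the measure $\nu_0^{\rm du}$ dominates a pair with mean $\lambda^{3/4}v$.

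Decode these means with $\eta=\frac18(\alpha/A)^{1/4}\sqrt{\gamma/A}$. Condition (4) holds for small $\alpha$, because $\alpha\log(1/\alpha)\to0$. We have $\alpha/A\le\lambda\le3\alpha/A$. After rescaling, we therefore obtain $\Sigma_j\xi$ and $v$ to error $\frac14\sqrt{\gamma s}$. For small $\alpha$ we also have $2q\lambda\le c_0$ and
$$\|(P_j-\Sigma_j)\xi\|\le\lambda\sqrt{As}\le\tfrac14\sqrt{\gamma s}.\qquad∎$$

### B.4. Principal angles and descent

Put
$$\Psi_l(\Pi)=R_l+\tfrac12\operatorname{rank}\Pi=\tfrac12\dim S_l+\tfrac12\|P_l-\Pi\|^2 .$$
Omitting the component index, the identity $P^2=P$ gives
$$D^\top D=K-K^2,\quad DD^\top=K'-K'^2,\quad DK=K'D,\quad(P-\Pi)^2=K+K'.\tag{7}$$
In particular, $K$ and $K'$ have the same eigenvalues in $(0,1)$, with multiplicity. These are squared sines of principal angles.

**Lemma 16 (Rotation).** *Suppose that $Z=\Pi^\perp Z\Pi$, $\langle Z,D_j\rangle\ge a/2$ and $\|Z\|^2\le2a$. From $Z$ one can compute a projection $\Pi'$ with*
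$$\Psi_j(\Pi')\le\Psi_j(\Pi)-a/8,\qquad\|\Pi'-\Pi\|\le\sqrt a/2.$$

*Proof.* Put $\Omega=Z-Z^\top$ and $\Pi_\theta=e^{\theta\Omega}\Pi e^{-\theta\Omega}$. At $\theta=0$, the derivative of $\operatorname{tr}(\Pi_\theta P_j)$ is $2\langle Z,D_j\rangle\ge a$. Its second derivative is $-\operatorname{tr}([\Omega,\Pi_\theta][\Omega,P_j])$, whose modulus is at most $\|\Omega\|^2\le4a$. Take $\Pi'=\Pi_{1/4}$. ∎

**Proposition 17 (Descent).** *There is $C_2=C_2(\gamma)$ such that, in polynomial time, one can find a projection $\Pi$ satisfying*
$$\min_lR_l\le C_2s,\qquad c_0F_l^2\le R_l+C_1s\quad\text{for all }l.\tag{8}$$

*Proof.* **The score.** Let $\Theta(\Pi)$ be the empirical $w/4$-quantile of $\|\Pi^\perp x\|^2+\frac12\operatorname{rank}\Pi$, computed from fresh samples. With polynomially many samples, the empirical distribution function is uniformly within $w/8$ of the clean one.

In component $l$, the statistic has mean $\Psi_l$ and variance $2\|K_l'\|^2$. Chebyshev's inequality gives the upper bound below. The lower bound follows from (2) and $e^{-2s}<w/8$:
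$$\min_l(\Psi_l-c_0F_l^2)-2s/c_0\ \le\ \Theta(\Pi)\ \le\ \min_l(\Psi_l+2\|K_l'\|).\tag{9}$$

Let $j$ minimise $\Psi_l-c_0F_l^2$. Then
$$R_l-R_j\ge c_0(F_l^2-F_j^2)\quad\text{for all }l,\tag{10}$$
so $j$ is exposed at every scale $F\ge F_j$. Put $L=\|P_j-\Pi\|$, which is at least $F_j$ by (7).

Suppose that $F_j^2\ge C_1s$ or $L^2\ge C_2s$. We claim that we can guess $\Pi'$ such that, for some $G\ge\max(F_j,\sqrt{C_1s})$,
$$\Psi_j(\Pi')\le\Psi_j(\Pi)-2c_0G^2,\qquad\|\Pi'-\Pi\|\le2G.\tag{11}$$
Since $\|K_j'\|=\|P_j\Pi^\perp P_j\|$, the value of $\|K_j'\|$ at $\Pi'$ is then at most $3G$. By (9), after enlarging $C_1$ if necessary,
$$\Theta(\Pi')\le\Theta(\Pi)+2s/c_0-c_0G^2+6G\le\Theta(\Pi)-1 .$$
We prove the claim in two cases, writing $K,K',D$ for $K_j,K_j',D_j$.

**Case 1: $F_j^2\ge C_1s$.** Take $G=F_j$ and guess $F^2=\lceil G^2\rceil$. The estimates of Proposition 15(1) have error at most $G/200$. We project each estimate onto its proper block.

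Let $N$ and $N'$ count the eigenvalues of $K$ and $K'$ above $7/8$. By (7),
$$G^2\le N+N'+16\operatorname{tr}(K^2-K^3).$$

If $N\ge G^2/3$, guess $N$. Let $E$ project onto the top $N$ eigenvectors of $\hat K$ within $\operatorname{ran}\Pi$. Comparison with the top eigenspace of $K$ gives
$$\operatorname{tr}(EK)\ge\tfrac78N-\tfrac1{100}G\sqrt N\ge\tfrac34N .$$
Thus $\Pi'=\Pi-E$ lowers $\Psi_j$ by at least $N/4$. Since $N\le(8/7)^2G^2$, this proves (11). If $N'\ge G^2/3$, the same argument applies to $\hat K'$ and $\Pi'=\Pi+E$.

Otherwise $\operatorname{tr}(K^2-K^3)\ge G^2/48$. Clip the eigenvalues of $\hat K$ to $[0,1]$ and call the result $B$. Then
$$G^2/64\ \le\ a:=\|DB^{1/2}\|^2=\langle B,K-K^2\rangle\ \le\ 2G^2 .$$
Guess $Y$ within $G/200\le\sqrt a/25$ of $DB^{1/2}$. The matrix $Z=YB^{1/2}$ satisfies $\langle Z,D\rangle=\langle Y,DB^{1/2}\rangle\ge a/2$ and $\|Z\|^2\le2a$. Lemma 16 gives (11).

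**Case 2: $F_j^2<C_1s$ and $L^2\ge C_2s$.** Take $G=L$. Constants in this case may depend on $C_1$, but not on $C_2$. By (7), for large $C_2$,
$$L^2/4\le\|D\|^2=\tfrac12(L^2-F_j^2)\le L^2/2.$$
By Lemma 16 with $a=\|D\|^2$, it suffices to guess $D$ to error $L/8$. We do this by using a random normal vector to isolate the components close to $j$.

Guess $\lceil L^2\rceil$. Put $\beta=10^6$, $\rho^2=\beta s/\lceil L^2\rceil$ and $\xi=\rho\Pi^\perp g$. By Markov's inequality and (3), with probability at least $1/2$,
$$\|P_j\xi\|^2\le4\beta s,\qquad\|P_lQ_j\xi\|^2\ge\rho^2\big(\tfrac12\|P_lQ_j\Pi^\perp\|^2-4s\big)\quad\text{for all }l.\tag{12}$$
By Proposition 15(2), we can guess $\zeta$ with $\|\zeta-Q_j\xi\|^2\le\gamma s/4$.

Now use the weight $W$ at scale $F^2=C_1s$, with $t=2\lceil\alpha s\rceil$. Choose the constant $\alpha$ so small that the factor $e^{O(t)}$ in Lemma 14 is at most $e^{\gamma s/8}$. Define
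$$\mathcal Z=\sum_l\pi_le^{-\zeta^\top\Sigma_l\zeta/2},\qquad\omega_l=\pi_le^{-\zeta^\top\Sigma_l\zeta/2}/\mathcal Z .$$
By (5), $\frac w2e^{-\gamma s/8}\le\mathcal Z\le e^{t/2}$. Jensen's inequality and (5) give
$$\sum_l\omega_l\big(\tfrac12\zeta^\top\Sigma_l\zeta+\tfrac14\lambda e_l\big)\le\log(e^{t/2}/\mathcal Z)\le2s .\tag{13}$$
Consequently $\sum_l\omega_lF_l^2=O(s)$ and $\sum_l\omega_l\|P_l\zeta\|^2\le8s$. The latter bound implies $\sum_l\omega_l\|P_lQ_j\xi\|^2\le17s$. By (12),
$$\sum_l\omega_l\|P_lQ_j\Pi^\perp\|^2\le68L^2/\beta+8s .$$

We have $D_l-D=\Pi^\perp(Q_jP_l-P_jQ_l)\Pi$, and
$$\|\Pi^\perp P_jQ_l\Pi\|^2=\langle P_j\Pi^\perp P_j,\ Q_l\Pi Q_l\rangle\le F_jF_l.$$
Together with (6), these bounds yield
$$\sum_l\omega_l\|\Pi^\perp\Sigma_l\Pi-D\|\le0.01L+O(\sqrt s).\tag{14}$$

Apply Lemma 14 to $f_a=\langle a,\Pi^\perp xx^\top\Pi\rangle$, where $a$ is a matrix. In component $l$,
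$$\mathbb Ef_a^2\le(R_l+2)\|a\|^2\le(R_j+2+2/\lambda)\,e^{\lambda e_l/2}\|a\|^2,$$
so we may take $\sigma=O(L)$. We obtain an estimate of
$$\mathcal Z\sum_l\omega_l\,\Pi^\perp(\Sigma_l-\Sigma_l\zeta\zeta^\top\Sigma_l)\Pi$$
with error $O(\mathcal ZLe^{-\gamma s/4})$. Guess $1/\mathcal Z$ to within one percent from a geometric grid, and multiply the estimate by it. By (13) and (14), the result has the form
$$Y=D+E_1+E_2,\qquad\|E_1\|\le0.03L+O(\sqrt s),\qquad\|E_2\|_*\le5s .$$

Clip the singular values of $Y$ at $1$, and call the result $Z$. This is the projection onto a convex set containing $D$, so
$$\|Z-D\|^2\le\langle Y-D,Z-D\rangle\le\|E_1\|\|Z-D\|+10s .$$
Hence $\|Z-D\|\le0.03L+O(\sqrt s)\le L/8$ when $C_2$ is large. This proves the claim.

**Combining the cases.** Start from $\Pi=I$, whose score is $n/2$. In each round, run all the guessing procedures polynomially many times. Move to any candidate that lowers the score by at least one, and stop if there is none.

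Scores are nonnegative, so there are at most $n/2+1$ rounds. With high probability, the final projection satisfies $F_j^2<C_1s$ and $R_j\le L^2<C_2s$. Now (10) gives (8). ∎

### B.5. Finding a normal vector

**Proposition 18.** *In time $\mathrm{poly}(n,1/w,\log(1/\delta_0))$, one can do the following with high probability. If some $S_l\ne\mathbb R^n$, return a unit vector $v$ with $\min_l\|P_lv\|\le\delta_0<1$. Otherwise return "none".*

*Proof.* **A test.** The characteristic function $\varphi(\xi)=\sum_lw_le^{-\|P_l\xi\|^2/2}$ can be estimated to error $3\varepsilon$ by averaging $\cos\langle\xi,x\rangle$. Say that $\xi$ *passes* if the estimate is at least $we^{-\gamma s/2}$. For large $s$,
$$\min_l\|P_l\xi\|\le\tfrac12\sqrt{\gamma s}\ \Longrightarrow\ \xi\text{ passes}\ \Longrightarrow\ \min_l\|P_l\xi\|\le2\sqrt s .\tag{15}$$

**Initialisation.** Suppose that some $S_l$ is proper. We find a reference $\Pi$ and a passing vector $\xi_0$ with $\|\xi_0\|\ge6\sqrt s$, such that for a constant $A=A(\gamma)$,
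$$\|P_l\xi_0\|\le7\sqrt s\ \Longrightarrow\ l\text{ is exposed at scale }\sqrt{As}.\tag{16}$$

Take $\Pi$ from Proposition 17. By (8), every component with $R_l\le A's$ is exposed at scale $\sqrt{(A'+C_1)s/c_0}$. Put $\rho^2=\gamma/(16C_2)$ and $C_3=72/\rho^2+8$.

If $\operatorname{rank}\Pi^\perp\ge C_3s$, draw $\xi_0=\rho\Pi^\perp g$. By Markov's inequality and (3), the following hold together with probability at least $1/2$:
$$\min_l\|P_l\xi_0\|^2\le\gamma s/4,\qquad\|\xi_0\|^2\ge36s,\qquad\|P_l\xi_0\|^2\ge\rho^2(R_l/2-4s)\ \text{ for all }l.$$
So $\xi_0$ passes. Also, $\|P_l\xi_0\|\le7\sqrt s$ forces $R_l=O(s)$, which gives (16).

If $\operatorname{rank}\Pi^\perp<C_3s$, then (8) gives $F_l^2=O(s)$ for all $l$. The matrix $K_l$ is the identity on $S_l^\perp\cap\operatorname{ran}\Pi$. Therefore
$$\operatorname{codim}S_l\le\operatorname{rank}\Pi^\perp+F_l^2=O(s).$$
Replace $\Pi$ by $I$. Now $R_l=0$ and $F_l^2=\operatorname{codim}S_l$, so every component is exposed at scale $O(\sqrt s)$. Use Proposition 15(2) to guess a normal vector of length $7\sqrt s$. Polynomially many attempts produce a passing vector of length at least $6\sqrt s$.

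**Doubling.** Given a passing vector $\xi_i$, we look for a passing vector $\xi_{i+1}$ with
$$\|\xi_{i+1}-2\xi_i\|\le5\sqrt s .$$
Any such sequence satisfies $\|2^{-i}\xi_i-\xi_0\|\le5\sqrt s$.

By (15), some $l$ has $\|P_l\xi_i\|\le2\sqrt s$. This index may change with $i$. However, it always satisfies $\|P_l\xi_0\|\le7\sqrt s$, so it is exposed by (16). Proposition 15(2) therefore guesses $\hat b$ within $\frac12\sqrt{\gamma s}$ of $2P_l\xi_i$. Then $\|\hat b\|\le5\sqrt s$, and $2\xi_i-\hat b$ passes. Thus polynomially many attempts find $\xi_{i+1}$.

Since $\|\xi_i\|\ge2^i\sqrt s$, we may return $\xi_i/\|\xi_i\|$ after $\lceil\log_2(2/\delta_0)\rceil$ steps. By (15), any vector returned in this way is correct. Repeat the procedure to amplify its success probability, and return "none" if every repetition fails. ∎

### B.6. Proof of the main theorem

**Definitions.** Let $c_1=c_1(\gamma)\le1$ be such that Proposition 18 holds, for all $w$, at corruption level $c_1w^{1+\gamma}$. Put $c=c_1/100$, and from now on put $\varepsilon=cw^{1+\gamma}$. With $C'$ a large absolute constant, define
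$$\Gamma=\frac{C'n}{w\varepsilon\delta},\qquad M=\lceil100n/w^2\rceil,\qquad\delta_0=\Gamma^{-2M-1}.$$
Note that $\log(1/\delta_0)$ is polynomial in $n$, $1/w$ and $\log(1/\delta)$.

**The tree.** We build a binary decision tree whose nodes carry subspaces. The root carries $\mathbb R^n$. At a node carrying $V$, do the following with fresh samples.

1. Estimate the probability $\hat m$ of reaching the node, to error $w/10$. Discard the node if $\hat m<w/2$.
2. Project the samples that reach the node onto $V$. Apply Proposition 18 in $V$, with weight parameter $w'=w/(2\hat m)$.
3. If the answer is "none", make the node a leaf and output $V$.
4. If the answer is $v\in V$, choose $\theta$ uniformly from $\{\Gamma^{-2i}:1\le i\le M\}$. Send samples with $|\langle v,x\rangle|\le\theta$ to a left child carrying $V\cap v^\perp$. Send the others to a right child carrying $V$.

The classifier is the tree itself.

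**Control of the splits.** Call a split *good* if no $\|P_lv\|$ lies in $(\theta/\Gamma,\theta\Gamma)$. These intervals are disjoint as $\theta$ varies, so a split is good with probability at least $1-k/M$.

At a good split, assign component $l$ to the left child if $\|P_lv\|\le\theta/\Gamma$, and to the right child otherwise. A clean sample follows its component's assignment except with probability at most $1/\Gamma$.

We show by induction that each call to Proposition 18 is valid and sends at least one component to the left. Each component can move left at most $n$ times. So there are at most $kn$ splits, and all of them are good with probability at least $0.99$.

**Control of the corruption.** Consider a node with subspace $V$ and assigned components $J$, and put $m=\sum_{l\in J}w_l$. A clean sample is misrouted with probability at most $kn/\Gamma\le\varepsilon\delta/2$. The vectors removed along a path are orthonormal, so
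$$\|P_lP_{V^\perp}\|^2\le n/\Gamma^2\qquad(l\in J).\tag{17}$$
Let $P_l^V$ be the projection onto $P_VS_l$. By (17), $P_V$ is injective on $S_l$, and $\mathcal N(0,P_VP_lP_V)$ is within total variation $O(n/\Gamma^2)\le\varepsilon/2$ of $\mathcal N(0,P_l^V)$.

Thus, on every set, the projected part of $\mu'$ that reaches the node differs from $\sum_{l\in J}w_l\mathcal N(0,P_l^V)$ by at most $2\varepsilon$. If $J$ is empty, the node is discarded. Otherwise it is kept, and $w/(4m)\le w'\le w/m$. After normalisation, every weight is at least $w'$, and the corruption is at most
$$4\varepsilon/m\le4c\,(w/m)^{1+\gamma}\le64c\,w'^{\,1+\gamma}\le c_1w'^{\,1+\gamma}.$$
So Proposition 18 applies. If it returns $v$, then some $l\in J$ satisfies
$$\|P_lv\|\le\|P_l^Vv\|\le\delta_0\le\theta/\Gamma,$$
and this component moves left. This completes the induction.

**Combining the bounds.** There are $O(kn)$ nodes. With probability at least $0.9$, all splits are good and all estimates and calls succeed. On this event, every component is assigned to one leaf, and every leaf has a component.

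At a leaf $V$, the answer "none" means that $P_VS_l=V$ for each assigned $l$. Hence $\dim S_l=\dim V$, and (17) gives
$$\|P_l-P_V\|^2=2\|P_lP_{V^\perp}\|^2\le2n/\Gamma^2\le\delta^2 .$$
A fresh sample from component $l$ reaches this leaf with probability at least $1-\delta$.

Each retained node receives at least a $w/2$ fraction of the samples. The total number of samples and operations is therefore polynomial in $n$, $1/w$ and $\log(1/\delta)$. We stop the algorithm if it exceeds this bound. This proves Theorem 1. ∎
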